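# A topological criterion for 1-step Q-superlinear convergence of reduced Hessian methods

Claude

*Autonomous unpublished manuscript*

We ask for which equality constrained problems some choice of the reduced Hessian approximations makes the two-sided reduced Hessian method locally Q-superlinearly convergent. The approximations may be tailored to the problem and its solution, but they must depend continuously on the iterates and have error $O(\|x_k-x^*\|)$. For smooth problems that satisfy the standard second order assumptions and a generic nondegeneracy condition, such a choice exists if and only if an explicit quadratic map has Brouwer degree zero. The degree is zero whenever the neglected block of the Hessian has odd rank. If the rank is even and the constraint Hessians are independent Gaussian matrices, the probability that such a choice exists tends to zero as the rank grows.

*Key words:* Constrained Optimization, Reduced Hessian, Q-superlinear Convergence, Brouwer Degree, Random Quadratic Maps.

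## 1. Introduction

Let $x^*$ be a local solution of

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, have three continuous derivatives. Write $g=\nabla f$ and $A=\nabla c^{\mathrm T}$. We suppose that $A(x^*)$ has rank $m$, and denote by $\lambda^*$ the multiplier vector and by $W^*$ the Hessian of $f-\lambda^{*\mathrm T}c$ at $x^*$.

Let the columns of a continuously differentiable matrix $Z(x)$ be an orthonormal basis of the null space of $A^{\mathrm T}(x)$, and put $N=A(A^{\mathrm T}A)^{-1}$. The values of these matrices at $x^*$ are $Z_*$ and $N_*$. The reduced Hessian $H=Z_*^{\mathrm T}W^*Z_*$ is assumed to be positive definite. Norms are Euclidean.

The two-sided reduced Hessian method is

$$x_{k+1}=x_k-Z(x_k)B_k^{-1}Z^{\mathrm T}(x_k)g(x_k)-N(x_k)c(x_k). \tag{1.2}$$

If $x_k\to x^*$ and $B_k\to H$, the rate is 2-step Q-superlinear (Powell [9], Nocedal and Overton [8]). Yuan [12], with $B_k=H$, and Byrd [3], with the reduced Hessian at $x_k$, gave examples in which it is not 1-step Q-superlinear.

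One-step rates can be recovered by changing the iteration, through an additional constraint evaluation (Byrd [4], Gilbert [6]) or an estimate of the neglected cross term (Biegler, Nocedal and Schmid [1]). There are also conditions that characterize a one-step rate along a given convergent sequence. These go back to Boggs, Tolle and Wang [2], and Wu, Wang and Hu [11] have recently given such conditions, and a counterexample, for stabilized sequential quadratic programming.

Yuan concludes from his example that accuracy of $B_k$ cannot secure a one-step result. In [3] and [12], however, the matrices are specified first and the problem is then built to defeat them. We reverse this order. *Given the problem, can accurate matrices be chosen so that (1.2) converges Q-superlinearly from every nearby point, or are there problems that defeat all choices?*

By a *rule* we mean a sequence of functions $B_k=\mathcal B_k(x_0,\dots,x_k)$, defined when all the arguments lie in a fixed neighbourhood of $x^*$, such that

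$$\|B_k-H\|\le L\|x_k-x^*\| \tag{1.3}$$

for some constant $L$. The rule is *continuous* if every $\mathcal B_k$ is. Examples are the reduced Hessian at $x_k$ with least squares multipliers, and the choices $B_k=B(x_k)$, with $B$ continuously differentiable and $B(x^*)=H$, that are studied in [12, Section 3]. A rule is *locally Q-superlinear* if every $x_0$ near $x^*$ gives a sequence that reaches $x^*$ or converges to it Q-superlinearly.

Define

$$M=-H^{-1}Z_*^{\mathrm T}W^*N_*,\qquad V=\operatorname{range}M,\qquad r=\dim V.$$

Thus $r$ is the rank of the neglected block $Z_*^{\mathrm T}W^*A(x^*)$, and generically $r=\min(m,n-m)$. Convergence is Q-superlinear when $r=0$ [12], so we assume $r\ge1$. Consider the quadratic map

$$\Phi:V\to V,\qquad \Phi(v)=\tfrac12\,M\,c''(x^*)[Z_*v,Z_*v]. \tag{1.4}$$

We call the problem *nondegenerate* if $\Phi(v)\ne0$ for all $v\neq0$ in $V$. Then the Brouwer degree $\deg\Phi$, on the unit ball of $V$ with respect to $0$, is defined.

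**Theorem 1.** *A nondegenerate problem has a continuous locally Q-superlinear rule if and only if $\deg\Phi=0$. More precisely:*

(a) *If $\deg\Phi\neq0$, then for each continuous rule there is $\eta>0$ with the following property. Every neighbourhood of $x^*$ contains a set of initial points, of Hausdorff dimension at least $n-r$, for which $x_k\to x^*$, no $x_k$ equals $x^*$, and for all $j\ge 0$*

$$\|x_{2j+1}-x^*\|\ge\eta\|x_{2j}-x^*\|,\qquad \|x_{2j+2}-x^*\|\le\eta^{-1}\|x_{2j+1}-x^*\|^2. \tag{1.5}$$

(b) *If $\deg\Phi=0$, there is a continuous locally Q-superlinear rule of the form $B_0=H$, $B_k=\mathcal B(x_{k-1},x_k)$, whose matrices are symmetric and positive definite.*

(c) *If $\Phi(V)\ne V$, there is a locally Q-superlinear rule $B_k=B(x_k)$ with $B$ symmetric, positive definite and continuously differentiable. This case occurs whenever $\deg\Phi=0$ and $r\le2$.*

In Yuan's example $r=1$ and $\Phi(v)=v^2$, so by (c) its slow steps can be removed. Now consider

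$$\text{minimize } \tfrac12|y|^2+\tfrac12|z-y|^2\quad\text{subject to } y+z^2=0, \tag{1.6}$$

for which $H=M=I$ and $\Phi(v)=v^2$. If $y$ and $z$ are real, (c) applies again. If they are complex, so that $n=4$ and $m=2$, the degree is 2, and every continuous rule has sequences with alternately fast and slow steps. The same holds for all sufficiently small smooth perturbations of the complex problem.

To see how common this obstruction is, fix $A(x^*)$, $\lambda^*$ and $W^*$. Let $\nabla^2c_i(x^*)=G_i+G_i^{\mathrm T}$, where all entries of $G_1,\dots,G_m$ are independent standard normal variables, and let $\nabla^2f(x^*)=W^*+\sum_i\lambda_i^*\nabla^2c_i(x^*)$.

**Theorem 2.** *In this model the problem is almost surely nondegenerate, and the probability $\pi_r$ that $\deg\Phi\ne0$ depends only on $r$. It is zero for odd $r$ and positive for even $r$. Moreover*

$$\pi_2=1-1/\sqrt2,\qquad \lim_{j\to\infty}\pi_{2j}=1.$$

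Sections 2–4 prove Theorem 1, and Section 5 proves Theorem 2.

## 2. The error equations

Let $h(x)=H^{-1}Z^{\mathrm T}(x)g(x)$. Since $Z^{\mathrm T}g=Z^{\mathrm T}(g-A\lambda^*)$,

$$h(x)=H^{-1}Z_*^{\mathrm T}W^*(x-x^*)+O(\|x-x^*\|^2). \tag{2.1}$$

Hence $x\mapsto(c(x),h(x))$ has a nonsingular Jacobian at $x^*$, and we use it as a system of coordinates. Let $P$ be the orthogonal projector onto $V$, and put

$$c_k=c(x_k),\qquad h_k=h(x_k),\qquad v_k=Ph_k,$$

$$e_k=\|(c_k,h_k)\|,\qquad \delta_k=\|(c_k,h_k-v_k)\|.$$

Then $e_k^2=\delta_k^2+\|v_k\|^2$, and $e_k$ lies between two fixed positive multiples of $\|x_k-x^*\|$. The rule enters the iteration only through

$$d_k=h_k-B_k^{-1}Hh_k,$$

and (1.3) gives $d_k=O(e_k\|h_k\|)$. Finally let

$$q(y,z)=\tfrac12c''(x^*)[N_*y+Z_*z,\;N_*y+Z_*z],$$

so that $\Phi(v)=Mq(0,v)$. Constants in $O(\cdot)$ may depend on the rule, but not on $k$ or $x_0$.

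**Lemma 2.1.** *There is $K\ge\max(1,\|M\|)$, depending on the problem alone, with the following property. For any rule, if $x_0$ is close enough to $x^*$, then the iteration is well defined, $e_k\le K2^{-k}e_0$, and*

$$c_{k+1}=q(c_k,h_k)+O(e_k^3),\qquad h_{k+1}=Mc_k+O(e_k^2), \tag{2.2}$$

$$\delta_{k+1}\le Ke_k^2+\|(I-P)d_k\|, \tag{2.3}$$

$$\|h_{k+2}-\Phi(v_k)-d_{k+1}\|\le K(\delta_ke_k+e_{k+1}^2)+O(e_k^3). \tag{2.4}$$

**Proof.** Near $x^*$ we have $\|d_k\|\le\|h_k\|$. The step $p_k=x_{k+1}-x_k$ therefore differs from $-N_*c_k-Z_*(h_k-d_k)$ by at most a multiple of $e_k^2$ that is independent of the rule. Because $c_k+A^{\mathrm T}(x_k)p_k=0$, Taylor's theorem gives $c_{k+1}=\frac12c''(x^*)[p_k,p_k]+O(e_k^3)$. Together with (2.1), this yields (2.2) and

$$\|c_{k+1}\|\le K_0e_k^2,\qquad\|h_{k+1}-Mc_k-d_k\|\le K_0e_k^2, \tag{2.5}$$

where $K_0$ is independent of the rule.

The number $\tau_k=\|c_k\|+\|h_k\|/(4\|M\|)$ satisfies $\tau_{k+1}\le\frac14\tau_k+O(\tau_k^2)$. So it is at least halved at every step if $\tau_0$ is small, which proves the first two assertions.

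Inequality (2.3) follows from (2.5) and $(I-P)M=0$. For (2.4), apply (2.5) at index $k+1$ and substitute (2.2) for $c_{k+1}$. Then use the fact that $\|q(c_k,h_k)-q(0,v_k)\|$ is bounded by a fixed multiple of $\delta_ke_k$. ∎

## 3. The obstruction

The proof of Theorem 1(a) is a degree argument of the kind used for covering relations in dynamical systems; see Zgliczyński and Gidea [13].

Fix a continuous rule. By nondegeneracy and Lemma 2.1, there are $\mu,C>0$ such that $\mu\|v\|^2\le\|\Phi(v)\|\le C\|v\|^2$ on $V$ and

$$\delta_{k+1}\le Ce_k^2,\qquad \|v_{k+2}-\Phi(v_k)\|\le C(\delta_ke_k+e_{k+1}^2+e_k^3). \tag{3.1}$$

Put $\Lambda=\max(4C/\mu,\,2/\|M\|)$, and choose $R>4C/\mu$ so large that

$$C\,[\Lambda(\Lambda+R)+3]\le\tfrac12\mu R^2. \tag{3.2}$$

Let $\sigma_k=\|Mc_k\|$. We say that $k$ is *admissible* if $\sigma_k>0$ and $\delta_k\le\Lambda\sigma_k$, and we then define $s_k=v_k/\sigma_k$.

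**Lemma 3.1.** *Let $x_0$ be close enough to $x^*$. If $k$ is admissible and $\|s_k\|\le R$, then $k+2$ is admissible and*

$$e_k\le(\Lambda+R)\sigma_k,\qquad e_{k+1}^2\ge\tfrac12\sigma_k^2,\qquad \sigma_{k+2}\le2C\sigma_k^2. \tag{3.3}$$

*If also $\|s_k\|=R$, then $\|s_{k+2}\|>R$ and $s_{k+2}^{\mathrm T}\Phi(s_k)>0$.*

**Proof.** Write $\sigma=\sigma_k$. By Lemma 2.1 this number is small, uniformly in $k$, when $x_0$ is close to $x^*$. The bound on $e_k$ is immediate. Two applications of (2.2) give

$$(c_{k+1},h_{k+1})=(0,Mc_k)+O(\sigma^2),\qquad Mc_{k+2}=\Phi(Mc_k)+O(\sigma^3).$$

Hence $\frac12\sigma^2\le e_{k+1}^2\le2\sigma^2$ and $\frac12\mu\sigma^2\le\sigma_{k+2}\le2C\sigma^2$. By (3.1), $\delta_{k+2}\le2C\sigma^2\le\Lambda\sigma_{k+2}$, so $k+2$ is admissible.

We may assume that $e_k^3\le\sigma^2$. Then (3.1) and (3.2) imply

$$\|\sigma^{-2}v_{k+2}-\Phi(s_k)\|\le\tfrac12\mu R^2.$$

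If $\|s_k\|=R$, the right-hand side is at most $\frac12\|\Phi(s_k)\|$. Therefore $v_{k+2}^{\mathrm T}\Phi(s_k)>0$ and $\|s_{k+2}\|\ge\mu R^2/(4C)>R$. ∎

**Proof of Theorem 1(a).** The pairs $(y,w)\in\mathbb R^m\times V^\perp$ with $\|(y,w)\|<\Lambda\|My\|$ form a nonempty open cone in a space of dimension $n-r$. Fix any sufficiently small pair in this cone. For $s$ in $D_0=\{s\in V:\|s\|\le R\}$, start the method at the point with coordinates

$$c_0=y,\qquad h_0=w+\|My\|\,s.$$

Then $0$ is admissible and $s_0=s$. Write $S_j(s)$ for the resulting value of $s_{2j}$, and define recursively

$$D_{j+1}=\{s\in D_j:\|S_{j+1}(s)\|\le R\},\qquad U_j=\{s\in D_j:\|S_j(s)\|<R\}.$$

By Lemma 3.1 and the continuity of the rule, $S_{j+1}$ is defined and continuous on $D_j$. Hence every $D_j$ is compact. The lemma also gives $D_{j+1}\subset U_j$. It follows by induction that $U_j$ is open in $V$ and that $\|S_j\|=R$ on $\partial U_j$.

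We claim that $\deg(S_j,U_j,0)=(\deg\Phi)^j$. This is clear for $j=0$. On $\partial U_j$ the vectors $S_{j+1}$ and $\Phi\circ S_j$ have a positive inner product, so the linear homotopy between them has no zero there. Excision, homotopy invariance and the product formula [5, Chapter 1] give

$$\deg(S_{j+1},U_{j+1},0)=\deg(S_{j+1},U_j,0)=\deg(\Phi\circ S_j,U_j,0)=\deg\Phi\cdot\deg(S_j,U_j,0).$$

The product formula has a single term because $0$ is the only zero of $\Phi$. This proves the claim.

If $\deg\Phi\ne0$, the nested compact sets $D_j$ are therefore nonempty, and they have a common point. For that point every even index is admissible and satisfies (3.3). Thus no iterate equals $x^*$, and

$$e_{2j}\le\sqrt2(\Lambda+R)e_{2j+1},\qquad e_{2j+2}\le4C(\Lambda+R)e_{2j+1}^2,$$

which gives (1.5).

We have found such an initial point for every small $(y,w)$ in the cone, at distance $O(\|(y,w)\|)$ from $x^*$. The Lipschitz map $x\mapsto(c(x),(I-P)h(x))$ takes these points onto a nonempty open set of dimension $n-r$. This proves the bound on the Hausdorff dimension. ∎

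## 4. The construction

We use a map $\Gamma:V\times[0,\infty)\to V$ such that, for some $a\in(0,1]$ and $b>0$,

$$\|\Gamma(v,t)-\Phi(v)\|\le bt^2,\qquad\|\Gamma(v,t)\|\ge a(\|v\|^2+t^2). \tag{4.1}$$

The first inequality will allow the rule to satisfy (1.3). The second keeps $e_{k+2}$ from being exceptionally small, which is what makes the following step slow.

**Lemma 4.1.** *Let (4.1) hold, and put $\gamma=8K^2/a^2$. A rule is locally Q-superlinear if it gives*

$$d_k=\Gamma(v_{k-1},\gamma\|h_k\|)-\Phi(v_{k-1}),\qquad k\ge1. \tag{4.2}$$

**Proof.** By Lemma 2.1, $e_k\to0$. We may assume that $e_k>0$ for all $k$. The ratios $\rho_k=e_{k+1}/e_k$ are bounded, by (2.2). Suppose that they do not tend to zero.

Since $d_k\in V$, (2.3) gives

$$\|c_{k+1}\|\le\delta_{k+1}\le Ke_k^2,\qquad k\ge1. \tag{4.3}$$

From (2.4), (4.1) and (4.2),

$$e_{k+2}\ge a(\|v_k\|^2+\gamma^2\|h_{k+1}\|^2)-K(\delta_ke_k+e_{k+1}^2)-O(e_k^3).$$

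Here $\|v_k\|^2\ge e_k^2-\delta_ke_k$ and $\|h_{k+1}\|^2\ge e_{k+1}^2-K^2e_k^4$. Also $a\le K\le\frac14a\gamma^2$. So for all large $k$,

$$e_{k+2}\ge\tfrac34a(e_k^2+\gamma^2e_{k+1}^2)-2K\delta_ke_k. \tag{4.4}$$

Consider the condition

$$8K\delta_k\le a\max(e_k,\,2\gamma e_{k+1}). \tag{4.5}$$

Along a subsequence on which $\rho_k$ is bounded away from zero, (4.3) gives $\delta_{k+1}=o(e_{k+1})$. Hence (4.5) holds at arbitrarily large indices.

If (4.5) holds at a large index $k$, then $2K\delta_ke_k\le\frac14a(e_k^2+\gamma^2e_{k+1}^2)$, and (4.4) yields

$$e_{k+2}\ge\tfrac12a(e_k^2+\gamma^2e_{k+1}^2)\ge a\gamma e_ke_{k+1}. \tag{4.6}$$

Consequently

$$8K\delta_{k+1}\le8K^2e_k^2\le16K^2e_{k+2}/a=2a\gamma e_{k+2},$$

so (4.5) holds at $k+1$. Thus (4.6) holds for all large $k$.

By (2.2) and (4.3), $e_{k+3}\le K^2e_{k+1}^2+O(e_{k+2}^2)$. Dividing by $e_{k+2}$ and using (4.6), we obtain

$$\rho_{k+2}\le\frac{K^2}{a\gamma}\rho_k+o(1)\le\tfrac18\rho_k+o(1).$$

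Hence $\rho_k\to0$, a contradiction. ∎

**Proof of Theorem 1(b).** Since $\deg\Phi=0$, Hopf's extension theorem [7, Chapter 5] provides a continuous map $\Psi$ from the closed unit ball of $V$ to $V\setminus\{0\}$ that agrees with $\Phi$ on the unit sphere. (For $r=1$ take $\Psi$ constant.) Define

$$\Gamma(v,t)=\begin{cases}t^2\Psi(v/t),&\|v\|<t,\\ \Phi(v),&\|v\|\ge t.\end{cases} \tag{4.7}$$

This map is continuous and satisfies (4.1).

It remains to realize (4.2) by symmetric matrices. Let $d$ be the right-hand side of (4.2). Then $\|d\|\le b\gamma^2\|h_k\|^2\le\frac12\|h_k\|$ near $x^*$. With $u=h_k-d$ and $y=Hd$, equation (4.2) reads $(B_k-H)u=y$. We take $B_k=H$ if $h_k=0$, and otherwise use the Powell symmetric Broyden formula

$$B_k=H+\frac{yu^{\mathrm T}+uy^{\mathrm T}}{\|u\|^2}-\frac{(y^{\mathrm T}u)\,uu^{\mathrm T}}{\|u\|^4}.$$

It gives

$$\|B_k-H\|\le3\|y\|/\|u\|\le6b\gamma^2\|H\|\,\|h_k\|.$$

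So $B_k$ satisfies (1.3) and is positive definite near $x^*$. It is a continuous function of $(x_{k-1},x_k)$, including at points where $h_k=0$. Lemma 4.1 completes the proof. ∎

**Proof of Theorem 1(c).** Choose $w\in V$ with $-w\notin\Phi(V)$, and let $\Gamma(v,t)=\Phi(v)+t^2w$. This map is homogeneous of degree two and vanishes only at the origin, so (4.1) holds. Equation (4.2) becomes $d_k=\gamma^2\|h_k\|^2w$.

With $G=H^{-2}$ and $u=Z^{\mathrm T}(x)g(x)=Hh(x)$, define $B(x)$ near $x^*$ by

$$B(x)^{-1}=H^{-1}-\gamma^2\left[wu^{\mathrm T}G+Guw^{\mathrm T}-(w^{\mathrm T}u)G\right].$$

Then $B$ is symmetric, positive definite and continuously differentiable, with $B(x^*)=H$. Moreover $B(x)^{-1}Hh(x)=h(x)-\gamma^2\|h(x)\|^2w$, so Lemma 4.1 applies.

If $r=1$, then $\Phi(V)$ is a half-line. If $r=2$, then in orthonormal coordinates

$$\Phi(\cos\theta,\sin\theta)=a_0+a_1\cos2\theta+a_2\sin2\theta \tag{4.8}$$

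for some vectors $a_0,a_1,a_2$. This curve runs twice around an ellipse, possibly degenerate, that avoids the origin. If the ellipse encloses the origin, the degree is $\pm2$. Otherwise $\Phi(V)$ lies in a half-plane and the degree is zero. ∎

## 5. Random constraints

Call a quadratic form $\varphi$ on $\mathbb R^r$ *standard* if it is centred Gaussian with $\mathbb E\,\varphi(u)\varphi(u')=(u^{\mathrm T}u')^2$. This is the Kostlan distribution.

Identify $V$ isometrically with $\mathbb R^r$. In the model of Theorem 2, the $m$ components of $q(0,\cdot)$ are independent standard forms. Write $M=TQ$, where $T$ is invertible and $Q$ has $r$ orthonormal rows. Then

$$\Phi=T\circ(\varphi_1,\dots,\varphi_r)$$

with independent standard forms $\varphi_i$. The factor $T$ affects only the sign of the degree, so we take $T=I$. In particular $\pi_r$ depends only on $r$.

The case $r=1$ is trivial, so let $r\ge2$. Almost surely, the common zeros of $\varphi_1,\dots,\varphi_{r-1}$ on the unit sphere are finitely many nonsingular points $\pm u_1,\dots,\pm u_X$, and $\varphi_r$ vanishes at none of them. Hence the problem is almost surely nondegenerate. We use the facts

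$$\mathbb EX=\nu:=2^{(r-1)/2},\qquad \mathbb EX^2=(1+o(1))\nu^2\quad(r\to\infty). \tag{5.1}$$

The first is the formula of Kostlan, Shub and Smale, and the second is due to Subag; see [10, Theorems 1 and 2]. The next estimate is essentially the quadratic case of [10, Lemma 7], and we include the calculation.

**Lemma 5.1.** *For every measurable $\psi\ge0$,*

$$\mathbb E\sum_{i\ne j}\psi(|u_i^{\mathrm T}u_j|)\le r\nu^2\int_0^1\psi(\rho)(1+\rho^2)^{-r/2}\,d\rho.$$

**Proof.** Put $s=r-1$, and let $u,u'$ be unit vectors with $u^{\mathrm T}u'=\rho\in(-1,1)$. The values of $\varphi_1,\dots,\varphi_s$ at $u$ and $u'$ have joint density $(2\pi)^{-s}(1-\rho^4)^{-s/2}$ at zero.

Given that these values vanish, the $s$ tangential gradients at $u$ are independent centred Gaussian vectors. Their covariance has the eigenvalue 2 with multiplicity $s-1$, and in the direction towards $u'$ it has the eigenvalue

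$$2-\frac{4\rho^2(1-\rho^2)}{1-\rho^4}=2\,\frac{1-\rho^2}{1+\rho^2}.$$

The squared Jacobian at $u$ therefore has conditional mean $2^ss!\,(1-\rho^2)/(1+\rho^2)$. By symmetry and the Cauchy–Schwarz inequality, this number also bounds the conditional mean of the product of the absolute Jacobians at $u$ and $u'$.

The surface measure on pairs $(u,u')$ induces the measure

$$\frac{2(2\pi)^s}{(s-1)!}(1-\rho^2)^{s/2-1}\,d\rho.$$

By the Kac–Rice formula, the expected sum of $\psi(|u^{\mathrm T}u'|)$ over ordered pairs of zeros with $u'\ne\pm u$ is thus at most

$$4s\,2^s\int_0^1\psi(\rho)(1+\rho^2)^{-s/2-1}\,d\rho.$$

Each pair $(i,j)$ is counted four times in this sum. ∎

**Proof of Theorem 2.** The identity $\Phi(-v)=\Phi(v)$ gives $\deg\Phi=(-1)^r\deg\Phi$, so $\pi_r=0$ for odd $r$. For even $r$, componentwise squaring on $\mathbb C^{r/2}$ has degree $2^{r/2}$, as do all nearby quadratic maps. Hence $\pi_r>0$.

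For $r=2$, the identity $\cos^2\theta=\frac12+\frac12\cos2\theta$ shows that the vectors in (4.8) are independent Gaussian vectors with covariance $\frac12I$. The kernel of the matrix $[a_0,a_1,a_2]$ is therefore a uniformly distributed line in $\mathbb R^3$. The ellipse encloses the origin exactly when this line makes an angle less than $\pi/4$ with the first axis. Thus $\pi_2=1-\cos(\pi/4)$.

Now let $r\to\infty$ through even values. We shall show that a very small random change of $\varphi_r$ is likely to change the degree, and that this is impossible if the degree is often zero.

Put

$$\epsilon_i=\operatorname{sign}\det[\nabla\varphi_1(u_i),\dots,\nabla\varphi_{r-1}(u_i),u_i].$$

As $r$ is even, $\epsilon_i$ is unchanged when $u_i$ is replaced by $-u_i$. The preimages of $(0,\dots,0,1)$ under $\Phi$ are the points $\pm u_i/\sqrt{\varphi_r(u_i)}$ with $\varphi_r(u_i)>0$. By Euler's identity, the first $r-1$ gradients at $u_i$ are orthogonal to $u_i$, and $u_i^{\mathrm T}\nabla\varphi_r(u_i)=2\varphi_r(u_i)$. So the Jacobian of $\Phi$ has sign $\epsilon_i$ at both preimages, and

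$$\deg\Phi=2F(\varphi_r),\qquad F(\varphi)=\sum_i\epsilon_i\,\mathbf 1\{\varphi(u_i)>0\}.$$

Let $\xi,\xi'$ be two further independent standard forms, and let $0<t<1$. The pair $(\xi+t\xi',\,\xi-t\xi')$ has the same law as

$$\left(\sqrt{1-t^2}\,\zeta_0+\sqrt2\,t\,\zeta_1,\;\sqrt{1-t^2}\,\zeta_0+\sqrt2\,t\,\zeta_2\right)$$

with independent standard forms $\zeta_0,\zeta_1,\zeta_2$. Given $\zeta_0$ and $\varphi_1,\dots,\varphi_{r-1}$, the two corresponding values of $F$ are independent and identically distributed. Each has the unconditional law of $F(\varphi_r)$, since $F$ is invariant under positive scaling. By Jensen's inequality they both vanish with probability at least $(1-\pi_r)^2$.

Write $\xi_i=\xi(u_i)$ and $\xi_i'=\xi'(u_i)$, and let $\Delta=F(\xi+t\xi')-F(\xi-t\xi')$. We obtain

$$(1-\pi_r)^2\le\Pr(\Delta=0),\qquad \Delta=\sum_i\epsilon_i\operatorname{sign}(\xi_i')\,\mathbf 1\{|\xi_i|<t|\xi_i'|\}. \tag{5.2}$$

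Fix $\omega>0$ and $\alpha\ge1$, and take $t=\omega/\nu$. Define

$$I=\{i:|\xi_i|<\alpha t\},\qquad J=\{i:|\xi_i|<t\},\qquad \beta=\omega\sqrt{2/\pi}.$$

Let $\chi$ be a standard normal variable. The density of $|\chi|$ is less than 1. Hence $\mathbb E|I|\le\alpha\omega$, and the expected number of nonzero terms of $\Delta$ with $i\notin I$ is at most $\omega\,\mathbb E(|\chi|-\alpha)_+$.

Call a pair $i\ne j$ *close* if $\rho=|u_i^{\mathrm T}u_j|>r^{-1/4}$. Given the zeros, $\xi_i$ and $\xi_j$ have correlation $\rho^2$, so both indices lie in $I$ with probability at most

$$\tfrac2\pi\,\alpha^2t^2(1-\rho^4)^{-1/2}. \tag{5.3}$$

By Lemma 5.1, the expected number of close pairs in $I$ is at most

$$\alpha^2\omega^2\,r\,(1+r^{-1/2})^{-r/2}\int_0^1(1-\rho^4)^{-1/2}\,d\rho\longrightarrow0. \tag{5.4}$$

For pairs that are not close, we apply (5.3) with $\alpha=1$. With (5.1) and (5.4), this gives

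$$\mathbb E\,|J|(|J|-1)\le\tfrac2\pi t^2(1-1/r)^{-1/2}\,\mathbb EX^2+o(1)=\beta^2+o(1).$$

Since $\mathbb E|J|\to\beta$, the variance of $|J|$ is at most $\beta+o(1)$. Chebyshev's inequality yields

$$\limsup\Pr(|J|<\beta/2)\le4/\beta. \tag{5.5}$$

Next condition on $\varphi_1,\dots,\varphi_{r-1}$ and $\xi$. Suppose that $|I|\le D$ and that $I$ contains no close pair. Then $(\xi_i')_{i\in I}$ is a Gaussian vector of dimension at most $D$, with unit variances and correlations at most $r^{-1/2}$. For fixed $D$, its total variation distance from a standard Gaussian vector tends to zero uniformly.

We have $\Pr(|I|>D)\le\alpha\omega/D$, and $D$ is arbitrary. In view of (5.4), we may therefore replace the $\xi_i'$, $i\in I$, by independent standard normal variables, at the cost of $o(1)$ in probability.

After this replacement, the terms of $\Delta$ with $i\in I$ are conditionally independent and symmetric, with values in $\{0,\pm1\}$. Each term with $i\in J$ is nonzero with probability at least $\Pr(|\chi|>1)>0.3$. A sum of $k$ independent fair signs vanishes with probability at most $(k+1)^{-1/2}$. So the sum over $I$ vanishes with conditional probability at most

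$$\mathbb E(1+Y)^{-1/2}\le\left[\mathbb E(1+Y)^{-1}\right]^{1/2}\le[0.3(|J|+1)]^{-1/2},$$

where $Y$ is binomial with parameters $|J|$ and $0.3$.

Combining this estimate with (5.2), (5.5) and the bound for the terms outside $I$, we find

$$\limsup_{j\to\infty}\,(1-\pi_{2j})^2\le\omega\,\mathbb E(|\chi|-\alpha)_++\frac4\beta+(0.15\beta)^{-1/2}.$$

Letting first $\alpha\to\infty$ and then $\omega\to\infty$ proves the theorem. ∎

## 6. Remarks

Problem (1.6) belongs to a natural family. Let $c:\mathbb C^{p+1}\to\mathbb C^p$ be holomorphic, so that the feasible set near $x^*$ is a complex curve, with tangent vector $\tau$. Since

$$c''(x^*)[\zeta\tau,\zeta\tau]=\zeta^2c''(x^*)[\tau,\tau],$$

the map $\Phi$ is a real linear function of $\zeta^2$. If $r=2$ and the problem is nondegenerate, that linear function is invertible and $\deg\Phi=\pm2$. Theorem 1(a) then applies, whatever the real objective function is.

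Continuity cannot be omitted from Theorem 1(a). In (4.7), let $\Psi$ be a nonzero constant on the open unit ball. Then (4.1) still holds, and the proof of Lemma 4.1 does not use continuity. Hence every nondegenerate problem has a locally Q-superlinear rule that switches between two continuous formulae according to the single test $\|v_{k-1}\|<\gamma\|h_k\|$. The degree decides whether such a discontinuity can be avoided.

The rules of Section 4 use derivatives at $x^*$, as does the choice $B_k=H$ in [12]. Their purpose is to show that the degree is the only obstruction, and they are not proposed for computation. The negative result is correspondingly strong, because it holds even when the solution and all derivatives there are known.

Three matters are not settled here. Theorem 1(a) does not assert that the slow initial points have positive Lebesgue measure. Matrices that violate (1.3), as quasi-Newton matrices may, are outside its scope. Finally, if $r\ge3$, $\deg\Phi=0$ and $\Phi(V)=V$, our rule uses two iterates, and we have not determined when a rule of the form $B(x_k)$ suffices.
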